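# Short proofs and a corrected constant for the Hengartner–Stark confidence envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hengartner and Stark constructed finite-sample confidence envelopes for monotone and unimodal densities from blocks of $K$ consecutive spacings. We give short proofs of their reduction to linear programs and of their bound on the width. The width bound concerns a constant weight function and a nonmodal interior point at which the density satisfies a Lipschitz condition with exponent $\rho$. It requires $K\to\infty$, $K/n\to0$ and critical values whose tail probabilities stay away from zero. The mode may be unknown. One rescaling inequality for the gamma density replaces the original tail expansions. The published constants are recovered for all $\rho<1$, and for $\rho=1$ with bandwidths up to the optimal order. For each $\rho\ge1$ the published inequality is false for some larger bandwidths, and we prove it for all bandwidths with a corrected bias constant.

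## 1. Introduction

A shape restriction makes it possible to enclose a density between two curves with guaranteed probability at every sample size. Hengartner and Stark [9] cut the line at every $K$th order statistic, bound the mass of each resulting block, and optimize $g(y)$ over the unimodal densities $g$ that obey the bounds. Their paper rests on two results. The *reduction theorem* (their Theorems 3.1 and 3.2) replaces the optimization by linear programs. The *rate theorem* (their Theorem 7.1), whose proof fills most of their Appendix, bounds the width of the envelope.

Later work mostly uses other confidence sets or models; see Dümbgen [4, 5] and Walther, Ali, Shen and Boyd [11]. For monotone regression, Davies, Kovac and Meise [3] and Dümbgen and Lüthi [6] obtain bounds directly from intervals on either side of $y$. The closest later treatment we know is that of Chen, Lin and Xu [1]. They state the rate for a known mode, with larger constants and probability tending to one, and refer to [9] for the proof.

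We prove both theorems from first principles, keeping two ideas from [9]: averaging over cells, and comparing $g(y)$ with the averages on two nearby blocks. The reduction is read off from one interlaced sequence. For the rate, all tail estimates come from comparing a gamma density with a rescaled copy of itself. This removes the incomplete gamma series, Stirling's formula, the third-order expansion and the side condition that the expansion produces. The same inequality handles an unknown mode, whereas the argument in [9] assumes that the competing densities decrease.

The rate theorem cannot be proved exactly as printed, because its bias constant can be too small when $\rho\ge1$. Section 4 gives the corrected statement and a counterexample.

Call a function $r:[a,b]\to[0,\infty]$ *unimodal with mode* $\mu$ if it is nondecreasing on $[a,\mu]$ and nonincreasing on $[\mu,b]$. Here $-\infty\le a<b\le\infty$, and values at infinite endpoints may be taken to be limits.

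*Assumptions and conditions.*

**A1.** The weight $w$ is finite and nonnegative, and $0<\int_Vw<\infty$ for every nondegenerate compact interval $V\subset(a,b)$.

**A2.** $X_1,\dots,X_n$ are iid $F$. The density $f$ of $F$ vanishes off $[a,b]$ and is $w$ times a unimodal function with a mode in a given interval $[\mu^-,\mu^+]\subset[a,b]$.

This covers known modes, unknown modes and monotone densities. For the rate we also need:

**R1.** $w=1$, and $y$ is an interior point of the support of $f$ that is not a mode, meaning $f(y)<\operatorname{ess\,sup}f$.

**R2.** $|f(x)-f(y)|\le C|x-y|^\rho$ for all $x$ near $y$, where $C\ge0$ and $\rho>0$.

**R3.** $K=K(n)\to\infty$ and $K/n\to0$.

## 2. The confidence region

Let $m=\lfloor n/K\rfloor-1$ and $T_i=X_{(iK+1)}$ for $0\le i\le m$. The *blocks* are $B_i=(T_{i-1},T_i]$ for $1\le i\le m$. For an interval $B$ of length $|B|$, write $G(B)=\int_Bg$ and $g_B=G(B)/|B|$, and likewise for $f$.

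The joint law of the masses $\Delta_i=F(B_i)$ does not depend on $F$. Fix $0<\alpha<1$ and choose nonrandom critical values with

$$
\mathbf P\{c^-\le\Delta_i\le c^+\text{ for all }i\}\ge1-\alpha. \tag{1}
$$

A rate theorem must exclude choices such as $c^-=0$, $c^+=1$. In Section 4 we therefore assume

$$
\liminf_{n\to\infty}\mathbf P\{\min_i\Delta_i\le c^-\}>0,\qquad
\liminf_{n\to\infty}\mathbf P\{\max_i\Delta_i\ge c^+\}>0. \tag{2}
$$

The calibration used in [9], which puts probability $\alpha/2$ in each tail, satisfies (1) and (2).

Call $g=rw$, extended by zero off $[a,b]$, *feasible* if $r$ is unimodal with a mode in $[\mu^-,\mu^+]$, $\int g\le1$, and $c^-\le G(B_i)\le c^+$ for all $i$. Let $\gamma^-(y)$ and $\gamma^+(y)$ be the infimum and supremum of $g(y)$ over feasible probability densities, or over the monotone ones if $f$ is known to be monotone. As in [9], $\inf\varnothing=\infty$ and $\sup\varnothing=0$. By (1), $f$ is feasible with probability at least $1-\alpha$, and then $\gamma^-\le f\le\gamma^+$ everywhere.

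REMARK. In [9] the critical values may vary between blocks, and a last block $(T_m,X_{(n)}]$ is added when $K$ does not divide $n$. Section 3 applies unchanged to these variants. Section 4, like the Appendix of [9], uses common values on $B_1,\dots,B_m$. It allows any bounds on the extra block that preserve the joint coverage.

## 3. Reduction to linear programs

Fix a finite $y\in[a,b]$. Let the *knots* $z_1<\dots<z_N$ be the distinct elements of $\{a,b,\mu^-,\mu^+,y,T_0,\dots,T_m\}$, with $y=z_k$. Put $\omega_j=\int_{z_j}^{z_{j+1}}w$, and let $0\cdot\infty=0$. For each knot $z_s\in[\mu^-,\mu^+]$, let $P_s$ be the set of $\beta\in[0,\infty)^{N-1}$ satisfying:

**B1.** $\sum_j\omega_j\beta_j\le1$, and $c^-\le\sum_{j:(z_j,z_{j+1})\subset B_i}\omega_j\beta_j\le c^+$ for every $i$.

**B2.** $\beta_1\le\dots\le\beta_{s-1}$ and $\beta_s\ge\dots\ge\beta_{N-1}$.

With $\beta_0=\beta_N=0$, define

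$$
\bigl(L_s(\beta),U_s(\beta)\bigr)=
\begin{cases}
(\beta_{k-1},\ \beta_k),&k<s,\\
(\max\{\beta_{k-1},\beta_k\},\ \infty),&k=s,\\
(\beta_k,\ \beta_{k-1}),&k>s.
\end{cases} \tag{3}
$$

Let $\tilde\gamma^-(y)=\inf w(y)L_s(\beta)$ and $\tilde\gamma^+(y)=\sup w(y)U_s(\beta)$, taken over all these $s$ and all $\beta\in P_s$. These are the finite-dimensional problems of [9].

**THEOREM 3.1.** *Under* A1 *and* A2, *$\tilde\gamma^-(y)$ and $\tilde\gamma^+(y)$ are the infimum and supremum of $g(y)$ over all feasible $g$. In particular, $\tilde\gamma^-(y)\le\gamma^-(y)$ and $\gamma^+(y)\le\tilde\gamma^+(y)$.*

PROOF. Let $g=rw$ be feasible with mode $\mu$, and put $\beta_j=G((z_j,z_{j+1}))/\omega_j$. Then B1 holds, and $\beta_j$ lies between the infimum and supremum of $r$ on its cell. (If $\omega_j=\infty$, the cell lies outside all blocks, and both $\beta_j$ and that infimum are zero.) Consider the sequence

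$$
r(z_1),\ \beta_1,\ r(z_2),\ \beta_2,\ \dots,\ \beta_{N-1},\ r(z_N). \tag{4}
$$

It is nondecreasing up to the last knot $\le\mu$ and nonincreasing from the first knot $\ge\mu$. We want an $s$ for which B2 holds and $L_s(\beta)\le r(y)\le U_s(\beta)$.

If $\mu=z_s$ is a knot, this $s$ works. Otherwise $z_j<\mu<z_{j+1}$ for some $j$, both knots lie in $[\mu^-,\mu^+]$, and by symmetry we may suppose $k\le j$. If $\beta_j\ge r(z_j)$, the sequence rises through $\beta_j$, and $s=j+1$ works. If not, then $r(z_j)>\beta_j\ge r(z_{j+1})$, because $\beta_j\ge\min\{r(z_j),r(z_{j+1})\}$. The sequence then falls from $r(z_j)$ on, and $s=j$ works.

Conversely, given $\beta\in P_s$, set $r=\beta_j$ on $(z_j,z_{j+1})$. Give every knot its lower value from (3), or give every knot its upper value. In both cases $rw$ is feasible. ∎

## 4. Rate of convergence

By unimodality, R1 implies $f(y)>0$. Define

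$$
p=\frac Kn,\qquad h=\frac p{f(y)},\qquad\delta=\sqrt{\frac{\log(n/K)}K}
$$

and

$$
\kappa_\rho=\max_{0\le\theta\le1}\int_0^1\bigl[(\theta+u)^\rho+(2-\theta-u)^\rho\bigr]\,du. \tag{5}
$$

For $\rho<1$, strict concavity gives $\kappa_\rho<2$. For $\rho\ge1$ the integral is convex in $\theta$, so $\kappa_\rho=2^{\rho+1}/(\rho+1)$. In particular $\kappa_1=2$.

**THEOREM 4.1.** *Assume* A2, R1–R3 *and* (2). *For all $\tau>\sqrt2$ and $\kappa>\kappa_\rho$,*

$$
\mathbf P\bigl\{\tilde\gamma^+(y)-\tilde\gamma^-(y)\le2\tau f(y)\delta+\kappa Ch^\rho\bigr\}\to1. \tag{6}
$$

For every $\rho>0$, taking $K$ of order $(n^{2\rho}\log n)^{1/(1+2\rho)}$ gives the rate $(\log n/n)^{\rho/(1+2\rho)}$.

To compare this with [9], let

$$
E_n(\kappa)=\Bigl\{|\gamma^+(y)-\gamma^-(y)|\le2\tau f(y)\sqrt{(\log n)/K}+\kappa Ch^\rho\Bigr\}.
$$

Theorem 7.1 there asserts that $\liminf\mathbf P(E_n(2))>0$ whenever $K\to\infty$, $K<n$ and the constant $\tau>0$ satisfies

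$$
\frac{\log K}{\log(n/K)}+\frac{2\tau^3}3\,\delta\le\tau^2-2. \tag{7}
$$

**COROLLARY 4.2.** *Assume* A2, R1, R2, (1) *and* (2). *Let $K\to\infty$, with $K<n$ and* (7) *holding for large $n$. Then $\liminf\mathbf P(E_n(\kappa))\ge1-\alpha$ for every $\kappa>\kappa_\rho$. The same holds with the published value $\kappa=2$ in each of these cases:*

(i) *$\rho<1$;*

(ii) *$\rho=1$ and $K=O((n^2\log n)^{1/3})$;*

(iii) *$\rho>1$ and $K=o((n^{2\rho}\log n)^{1/(1+2\rho)})$;*

(iv) *$\rho>1$ and the Lipschitz condition holds between all pairs of points near $y$.*

Some restriction is necessary when $\rho\ge1$.

**PROPOSITION 4.3.** *For every $\rho\ge1$ there are a decreasing density with known mode, and $y$, $C$, $K$ and $\tau$, satisfying* A2, R1–R3 *and* (7) *for large $n$, such that $\liminf\mathbf P(E_n(2))=0$ for all critical values obeying* (1) *and* (2).

All three statements are proved in the Appendix.

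## APPENDIX

### A.1. Analysis

"With high probability" means with probability tending to one. Let $H$ be the block containing $y$, and let $I$ and $J$ be its left and right neighbors. Since $0<F(y)<1$ and $p\to0$, all three exist with high probability. We use three facts about uniform spacings, proved in A.2 and A.3.

**LEMMA A.1.** *Under the hypotheses of Theorem* 4.1:

(a) *If $\delta\to0$ and $\sigma>\sqrt2$, then $\max_i|\Delta_i/p-1|<\sigma\delta$ with high probability. Moreover, $c^-\ge p(1-\sigma\delta)$ and $c^+\le p(1+\sigma\delta)$ for large $n$.*

(b) *Fix $\lambda>1$ and an interval $V$ with $F(V)>0$. With high probability, $V$ contains a block with $\Delta_i\ge c^+/\lambda$ and a block with $\Delta_i\le\lambda c^-$.*

(c) *$F(I)$ and $F(J)$ are both $p\,(1+O_P(K^{-1/2}))$.*

PROOF OF THEOREM 4.1. *Step 1: feasible functions are monotone near $y$.* By R1, $V_0=\{f>v\}$ is an interval of positive length for some $v>f(y)$. Suppose it lies to the left of $y$; the other case is symmetric. Take $\lambda>1$ with $\lambda^3f(y)<v$, and then $\eta>0$ such that $f(y)/\lambda\le f\le\lambda f(y)$ on $[y-2\eta,y+2\eta]$. Put $V_1=(y-2\eta,y-\eta)$ and $V_2=(y,y+\eta)$.

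On a block $B$ of the first kind in (b), every feasible $g$ has $g_B\le\lambda f_B$. On one of the second kind, $g_B\ge f_B/\lambda$. So, with high probability, every feasible $g$ has points $x_j\in V_j$ with

$$
g(x_0)\ge v/\lambda>\lambda^2f(y)\ge g(x_1),\qquad g(x_2)\ge\lambda^{-2}f(y).
$$

Since $x_0<x_1$ and $g(x_0)>g(x_1)$, unimodality makes $g$ nonincreasing on $[x_1,\infty)\supset[y-\eta,\infty)$. Hence

$$
\lambda^{-2}f(y)\le g(y)\le\lambda^2f(y).
$$

As $\lambda$ can be arbitrarily close to 1, Theorem 3.1 now gives (6) along any subsequence on which $\delta$ stays away from zero. Passing to subsequences, we may assume $\delta\to0$.

*Step 2: the two neighboring blocks.* By (a), and because $f$ is continuous and positive at $y$, the blocks $I$, $H$ and $J$ have lengths $h(1+o_P(1))$. By Step 1, with high probability every feasible $g$ satisfies

$$
c^-/|J|\le g_J\le g(y)\le g_I\le c^+/|I|.
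$$

Therefore

$$
\tilde\gamma^+(y)-\tilde\gamma^-(y)\le
\Bigl(\frac{c^+}{F(I)}-1\Bigr)f_I+\Bigl(1-\frac{c^-}{F(J)}\Bigr)f_J+(f_I-f_J). \tag{8}
$$

Fix $\sigma\in(\sqrt2,\tau)$. Since $K^{-1/2}=o(\delta)$, parts (a) and (c) bound each of the first two terms by $(\sigma+o_P(1))f(y)\delta$.

For the third, let $\theta$ be the fraction of the length of $H$ that lies to the left of $y$. By R2 and (5), with high probability

$$
\begin{aligned}
f_I-f_J&\le C\int_0^1\Bigl[\bigl(\theta|H|+u|I|\bigr)^\rho+\bigl((1-\theta)|H|+(1-u)|J|\bigr)^\rho\Bigr]du\\
&\le(\kappa_\rho+o_P(1))\,Ch^\rho.
\end{aligned}
$$

Substituting in (8) proves (6). ∎

REMARK. If the mode is known and $K/\log n\to\infty$, Step 1 and part (b) can be omitted.

### A.2. Behavior of the critical values

Uniform order statistics have the joint law of $(S_j/S_{n+1})_{j\le n}$, where the $S_j$ are partial sums of iid standard exponentials (see Pyke [10]). We may therefore write

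$$
\Delta_i=pRZ_i,\qquad R=n/S_{n+1}=1+O_P(n^{-1/2}),
$$

where the $Z_i$ are iid copies of a variable $Z$ with density $\varphi(z)\propto z^{K-1}e^{-Kz}$ on $(0,\infty)$.

Put $q(\lambda)=\lambda e^{1-\lambda}$, which is less than 1 for positive $\lambda\ne1$. Whenever $(\lambda-1)(z-1)\ge0$,

$$
\lambda\varphi(\lambda z)=\lambda^Ke^{-K(\lambda-1)z}\varphi(z)\le q(\lambda)^K\varphi(z).
$$

Integrating over $z\ge t$ or $z\le t$ gives

$$
\begin{aligned}
\mathbf P\{Z\ge\lambda t\}&\le q(\lambda)^K\,\mathbf P\{Z\ge t\},&&\lambda,t\ge1,\\
\mathbf P\{Z\le\lambda t\}&\le q(\lambda)^K\,\mathbf P\{Z\le t\},&&0<\lambda,t\le1.
\end{aligned} \tag{9}
$$

At $t=1$ this yields Chernoff's bound [2]. Its use in (b) follows Gnedenko's idea [8] that rapidly decaying tails make sample extremes relatively stable.

PROOF OF (a). Fix $\sigma'\in(\sqrt2,\sigma)$ and take $t=1$, $\lambda=1\pm\sigma'\delta$ in (9). Since $\log q(1+x)\sim-x^2/2$ as $x\to0$,

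$$
\mathbf P\{|Z-1|\ge\sigma'\delta\}\le2p^{\sigma'^2/2+o(1)}=o(p).
$$

There are at most $1/p$ blocks and $R-1=o_P(\delta)$, so a union bound gives the first claim. The second follows from the first and (2). ∎

PROOF OF (b). Put $t=c^+/(\lambda^2p)$. We have

$$
\mathbf P\{\max_i\Delta_i\ge c^+\}\le m\,\mathbf P\{Z\ge\lambda t\}+\mathbf P\{R>\lambda\},
$$

so by (2), $m\,\mathbf P\{Z\ge\lambda t\}$ stays away from zero. It follows that $m\,\mathbf P\{Z\ge t\}\to\infty$. For those $n$ with $t\ge1$, use (9) and $q(\lambda)^K\to0$. For those with $t<1$, use $m\to\infty$ and $\mathbf P\{Z\ge1\}\to1/2$, which holds by the central limit theorem.

Consider the indices $i$ for which $ip$ lies in the middle third of the interval $\{F(x):x\in V\}$. They form a nonrandom set of size asymptotic to $mF(V)/3$. By the law of large numbers, their blocks all lie in $V$ with high probability. By independence, one of them has $Z_i\ge t$ with high probability. For that index, $\Delta_i\ge c^+/\lambda^3$ as soon as $R\ge1/\lambda$.

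The same argument, with $t=\lambda^2c^-/p$ and the second line of (9) applied to $1/\lambda$, gives a block in $V$ with $\Delta_i\le\lambda^3c^-$. Finally, replace $\lambda$ by $\lambda^{1/3}$. ∎

### A.3. Behavior of the neighboring blocks

The index of $I$ is random, so we condition on the number $\nu$ of observations below $y$. This is a standard device; see Firmin [7] for a recent use.

PROOF OF (c). Given $\nu$, the ranks of the endpoints of $I$ are fixed, and the values $F(X_j)/F(y)$ with $X_j<y$ form a uniform sample of size $\nu$. Thus $F(I)/F(y)$ is conditionally Beta$(K,\nu+1-K)$. Its mean is $K/(\nu+1)$, and its standard deviation is at most $K^{-1/2}$ times its mean. Since $\nu+1=nF(y)(1+O_P(n^{-1/2}))$, Chebyshev's inequality gives the claim for $I$. For $J$, use the observations above $y$. ∎

This completes the proof of Theorem 4.1.

### A.4. Proving Corollary 4.2

Condition (7) forces $\tau>\sqrt2$ and $\log K\le\tau^2\log(n/K)$, so R3 holds. With probability at least $1-\alpha$, $f$ is feasible, and then

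$$
0\le\gamma^+(y)-\gamma^-(y)\le\tilde\gamma^+(y)-\tilde\gamma^-(y).
$$

Theorem 4.1 therefore gives the first assertion, which includes (i). In case (iv), $f$ is constant near $y$, so we may use $C=0$.

For (ii) and (iii), apply Theorem 4.1 with some $\tau'\in(\sqrt2,\tau)$. This leaves a surplus $2(\tau-\tau')f(y)\sqrt{(\log n)/K}$. In case (ii), $h$ is at most a constant times the surplus, which thus absorbs $(\kappa-2)Ch$ when $\kappa$ is close enough to 2. In case (iii), $h^\rho$ is of smaller order than the surplus. ∎

### A.5. Proving Proposition 4.3

Let

$$
f(x)=\tfrac12\bigl(1-\operatorname{sgn}(x)|x|^\rho\bigr)\quad\text{on }[a,b]=[-1,1],
$$

with known mode $-1$. Take $y=0$ and $C=1/2$, so that $h=2K/n$. We choose the bandwidth to put $y$ near the middle of its block.

Let $h_j$ be the positive root of $(j+\frac12)h_j+\frac38h_j^2=2F(0)$, which is of order $1/j$. For $n=\lceil j^{10\rho}\rceil$ with $j$ large, set $K=\lfloor nh_j/2\rfloor$. For all other $n$, set $K=\lfloor\sqrt n\rfloor$. Then R3 holds, and (7) holds for large $n$ with $\tau^2=10\rho+2$.

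From now on let $n=\lceil j^{10\rho}\rceil$. Then $h=h_j+O(1/n)$, $n^{-1/2}=O(h^{5\rho})$ and $\delta\le\sqrt{(\log n)/K}=o(h^{4\rho})$. The bound in $E_n(2)$ is therefore

$$
h^\rho+o(h^{4\rho}). \tag{10}
$$

Since $F(T_i)=ih/2+O_P(n^{-1/2})$, the points $T_{j-1},\dots,T_{j+2}$, which we relabel $x_s$ for $s=-\frac32,-\frac12,\frac12,\frac32$, satisfy

$$
x_s-\frac{|x_s|^{\rho+1}}{\rho+1}=2F(x_s)-2F(0)=sh-\tfrac38h^2+O_P(h^{5\rho}). \tag{11}
$$

Thus $x_s=sh+o_P(h)$. With high probability these are the endpoints of $I$, $H$ and $J$, and the fraction $\theta$ from A.1 tends to $1/2$ in probability.

If no probability density is feasible, then $|\gamma^+(0)-\gamma^-(0)|=\infty$ and $E_n(2)$ fails. Otherwise take a feasible probability density $g$ and put

$$
d(g)=\min\Bigl\{\frac{g_I-g_H}{1-\theta},\ \frac{g_H-g_J}\theta\Bigr\}.
$$

Replace $g$ by $g_I$ on $I$ and by $g_J$ on $J$. On $H$, replace it by $g_H+(1-\theta)d(g)$ to the left of 0 and by $g_H-\theta d(g)$ to the right. This preserves monotonicity and all block masses, and either of the last two values can be assigned at 0. By Lemma A.1(a), the averages of $g$ and $f$ on these blocks differ by $O_P(\delta)$, uniformly in $g$. Hence

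$$
\gamma^+(0)-\gamma^-(0)\ge d(g)=d(f)+o_P(h^{4\rho}). \tag{12}
$$

If $\rho>1$, then $d(f)/h^\rho\to\int_{1/2}^{3/2}u^\rho\,du$ in probability. This limit exceeds 1 by strict convexity.

If $\rho=1$, inverting (11) gives

$$
x_s=sh+\tfrac18(4s^2-3)(h^2+sh^3)+O_P(h^4).
$$

Consequently $\theta=\frac12+\frac14h+O_P(h^3)$ and, up to errors $O_P(h^4)$,

$$
f_I-f_H=\frac{x_{1/2}-x_{-3/2}}4=\frac{2h-h^2+h^3}4,\qquad
f_H-f_J=\frac{x_{3/2}-x_{-1/2}}4=\frac{2h+h^2+h^3}4.
$$

So $d(f)=h+\frac12h^3+O_P(h^4)$.

In both cases the right side of (12) exceeds (10) with high probability. Thus $\mathbf P(E_n(2))\to0$ along this subsequence. ∎
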